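\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ist}{{i^*}}
\newcommand{\eps}{\epsilon_{\mathrm{safe}}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\ngame}{n_{\mathrm{game}}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}

\title{Best Arm Identification with Safety Constraints\\ in Arbitrary Model Classes}
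\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a safety-critical experiment, an option may be tried only after earlier data have shown it to be safe. The cost of this restriction is understood only in a few special models. We characterize it for every finite class $\cM$ of models with Gaussian noise, allowing arbitrary arms, safe sets, correct answers and instance-dependent sample budgets. Let $\delta^*$ be the smallest achievable probability of failure, and let $r^*$ be the largest Euclidean norm of adversarial error that can be tolerated in a deterministic version of the problem. We prove that $|\sqrt{2\log(1/\delta^*)}-r^*|\le\sqrt{2\log|\cM|}$, whatever the number of arms or samples, and that the constant is best possible. This determines the exact leading constant of the sample complexity, for finite classes and for all bounded classes on finitely many arms and answers. We also give a non-interactive complexity measure that is tight up to logarithmic factors at every confidence level, and show that instance-optimal safe algorithms need not exist. For the monotonic dose-response model of Wang, Wagenmaker and Jamieson they do exist: we find the complexity $H$ of each instance, prove a lower bound of order $H\log(1/\delta)$, and give an algorithm using $O(H\log(H/\delta))$ samples.
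\end{abstract}

\section{INTRODUCTION}

Suppose that a trial must compare several drugs, and that a dose may be given only once earlier outcomes show it to be tolerable. Each observation then serves two purposes. It says something about which drug is best, and it determines which experiments may be run next. The most informative dose may lie at the end of a long chain of uninformative ones, and the experimenter may not know in advance which chain to follow. How many patients does such a trial need?

\citet{wang} formalized this as best arm identification (BAI) with safety constraints. When efficacy and toxicity are linear in the dose, they prove nearly matching upper and lower bounds. Their lower bound lets the learner pull every safe dose from the start, so it does not charge for reaching those doses. For their more general monotonic model they prove only an upper bound. This leaves open what governs the cost of safe exploration outside of linear models.

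We answer this question for an arbitrary finite class $\cM$ of models. Replace the random noise by an adversary who may corrupt the observations in any way, provided that the Euclidean norm of all corruptions together is at most $r$. Require the learner to be safe, correct and on time with certainty, and let $r^*$ be the supremum of the $r$ for which this is possible. Let $\delta^*$ be the optimal failure probability in the original problem, under standard Gaussian noise. Our main result, Theorem~\ref{thm:main}, is
\[
\Big|\sqrt{2\log(1/\delta^*)}-r^*\Big|\le\sqrt{2\log|\cM|}.
\]
The sample budget may be any function of the model. The theorem therefore decides which instance-dependent guarantees are achievable, and minimax guarantees are a special case. The upper bound rests on a filter that turns Gaussian noise, online, into an error sequence whose total norm does not grow with the number of samples.

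We then extend the theorem to infinite classes (Theorem~\ref{thm:infinite}) and obtain the exact leading constant of the sample complexity (Corollary~\ref{cor:limit}). At the price of logarithmic factors, the game can be replaced by a non-interactive notion of certificate, which is tight at every confidence level (Theorem~\ref{thm:cert}). Unlike in classical BAI, one cannot hope for a single algorithm that is optimal on each instance of each class (Proposition~\ref{prop:noopt}). These general results are statistical, and we do not claim that their algorithms are computationally efficient.

Finally, we return to the monotonic model. There we give an explicit formula for the complexity of every instance, and an efficient algorithm that matches it up to a universal constant once $\delta$ is at most the inverse of that complexity (Theorem~\ref{thm:mono}).

\section{RELATED WORK}

\paragraph{Best-Arm Identification and Active Testing.}
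Without safety constraints, the asymptotic fixed-confidence complexity of an instance is the value of an allocation problem, which one algorithm attains on all instances \citep{chernoff,garivier}. For a fixed budget, \citet{komiyama} identify the minimax error exponent as a limit of batched max-min problems. \citet{vijayan} interprets this limit, for finitely many hypotheses, as the value of a differential game. These are the closest precedents for Theorem~\ref{thm:main}, and the idea that an adversary choosing the empirical means governs the exponent appears there. The algorithm of \citet{komiyama} begins by sampling every arm, which safety forbids. With $K$ arms, $B$ batches and $T$ samples, its exponent also loses a factor $B/(B+K-1)$ and an additive $2BK\log(2T)$. The error term in Theorem~\ref{thm:main} depends on neither $K$ nor $T$.

\paragraph{Exploration with Safety Constraints.}
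\citet{shang} extend the linear model of \citet{wang} to linear bandits, for which \citet{amani} study regret. Safe exploration of kernel models is studied by \citet{sui}, \citet{losalka} and \citet{prajapat}. These works analyze particular algorithms on particular classes. \citet{camilleri} constrain the final answer but not the arms that are pulled. We know of no earlier characterization of safe exploration for general classes, and of no earlier lower bound for the monotonic model.

\paragraph{General Complexity Measures and Searching with Lies.}
The decision-estimation coefficient \citep{foster21,foster23} gives general upper and lower bounds for interactive learning when every action is always available. From that work we take the use of an online estimator as an interface, and of reference models outside the class. Our certificates are an ordered and randomized form of the extended teaching dimension of \citet{hegedus}, and Theorem~\ref{thm:cert} adapts his halving argument. Our game is a Euclidean version of the R\'enyi--Ulam game, surveyed by \citet{pelc}. For non-interactive estimation of linear functionals, a correspondence between Gaussian noise and adversarial noise of bounded norm is due to \citet{donoho}.

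\section{PRELIMINARIES}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Norms are Euclidean, and $O(\cdot)$ hides only universal constants. For a probability $\delta$ and a finite class $\cM$, let
\[
\psi(\delta):=\sqrt{2\log(1/\delta)},\qquad \kappa:=\sqrt{2\log|\cM|}.
\]

\paragraph{Problem Setting: General.}
There is a set of arms $\cA$, a nonempty set of answers $\cI$, and a known class $\cM$ of at least two models. The class is finite unless we say otherwise. A model $M$ specifies a response function $\mu_M:\cA\to\R^p$, a set of safe arms $\cS_M\subseteq\cA$, and a set of correct answers $\cI_M\subseteq\cI$. All sets and maps are measurable, and nothing else is assumed. At time $t=0,1,\dots$ the learner makes a \emph{move}. It either stops and returns an answer, or pulls an arm $a_{t+1}$ and observes
\[
Y_{t+1}=\mu_M(a_{t+1})+\xi_{t+1},
\]
where $M$ is the true model and the $\xi_t$ are independent $\cN(0,I_p)$ vectors. We write $\tau$ for the total number of pulls and $P_M$ for the law of the interaction.

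In safe BAI, $\mu_M=(f_M,g_M)$ records reward and toxicity, $\cS_M=\{a:g_M(a)\le\gamma\}$, and $\cI_M$ contains the best safe options. Approximate identification and multiple constraints fit the same description.

\paragraph{Algorithm Classes.}
A \emph{budget} is a bounded family $T=(T_M)_{M\in\cM}$ of nonnegative reals.

\begin{definition}[$\delta$-PAC Safe Algorithm]
A possibly randomized algorithm is $\delta$-PAC Safe if under each $M$, with probability at least $1-\delta$, it neither pulls an arm outside $\cS_M$ nor returns an answer outside $\cI_M$. It is $\delta$-PAC Safe \emph{with budget $T$} if under each $M$, with probability at least $1-\delta$, both requirements hold and $\tau\le T_M$. We let $\delta^*(T)$ be the infimum of the $\delta$ for which such an algorithm with budget $T$ exists.
\end{definition}

The upper bounds of \citet{wang} are budgets in this sense. Call the move at time $t$ \emph{forbidden for $M$} if it is an answer outside $\cI_M$, a pull outside $\cS_M$, or any pull when $t+1>T_M$. An algorithm fails exactly when it makes a move that is forbidden for the true model.

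\begin{definition}[Liar Game]
In the game with radius $r\ge0$ and budget $T$, an adversary replies to each pull $a_t$ with any vector $u_t\in\R^p$. A model $M$ is \emph{alive} at time $t$ if
\[
V_t(M):=\sum_{s\le t}\|u_s-\mu_M(a_s)\|^2\le r^2 .
\]
The learner loses if it makes a move that is forbidden for a model alive at that time. It wins if it returns an answer without losing. We let $r^*(T)$ be the supremum of the radii at which the learner has a deterministic winning strategy, with $\sup\emptyset=0$.
\end{definition}

A strategy that wins at one radius also wins at all smaller radii.

\paragraph{Problem Setting: Monotonic.}
This is the model of \citet{wang}. There are $d\ge2$ drugs. An arm is a drug $i$ together with a dose $a\in\R$, and its mean response is $(f_i(a),g_i(a))$. The learner knows a threshold $\gamma$, a tolerance $\eps>0$ and starting doses $a_{0,i}$. The class is infinite, and consists of all instances satisfying the following.

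\begin{assumption}\label{asm:mono}
Each $f_i:\R\to[0,1]$ is nondecreasing. Each $g_i$ is strictly increasing and $1$-Lipschitz, has $g_i(a_{0,i})\le\gamma$, and attains the value $\gamma+\eps$. The values $v_i:=f_i(g_i^{-1}(\gamma))$ have a unique maximizer $\ist$.
\end{assumption}

The correct answer is $\ist$. A dose is safe if its \emph{headroom} $h_i(a):=\gamma+\eps-g_i(a)$ is nonnegative.

\section{LOWER BOUND}

We begin by showing that an adversary who wins the liar game defeats every algorithm in the stochastic problem.

\begin{theorem}\label{thm:lower}
For every finite class and every budget, $\psi(\delta^*(T))\le r^*(T)+\kappa$.
\end{theorem}

The term $\kappa$ cannot be reduced. Take $K$ arms and $K$ models. In model $j$, let every arm have mean $j$, let arm $j$ be the only unsafe arm, and let $j$ be the correct answer. Every first move is forbidden for some model, so $r^*=0$. Yet choosing one arm uniformly at random and pulling it repeatedly fails with probability tending to $1/K$. Hence $\psi(\delta^*)\to\kappa$ as the budget grows.

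The game involves the whole class at once. This is unavoidable, because a lower bound that treats one instance at a time can be loose by an arbitrarily large factor, even for the expected number of pulls as $\delta\to0$.

\begin{proposition}\label{prop:noopt}
For each $K\ge2$ there is a safe BAI problem with $2K$ arms and $K^2$ models, including models $M_1,\dots,M_K$, such that the following hold for all $\delta\le(2K^2)^{-4}$.
\begin{enumerate}
\item For each $j$, some $\delta$-PAC Safe algorithm has $\E_{M_j}[\tau]=O(\log\frac1\delta)$.
\item Every $\delta$-PAC Safe algorithm has $\max_j\E_{M_j}[\tau]\ge\frac{K-1}{8}\log\frac1\delta$.
\end{enumerate}
\end{proposition}

An unconstrained learner can guess the instance from $o(\log\frac1\delta)$ samples and then verify its guess. A safe learner may need order $\log\frac1\delta$ samples for each arm that it wishes to try even once.

\section{GENERAL RESPONSE}

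To match Theorem~\ref{thm:lower}, we would like to run a winning strategy on real data. Raw observations cannot serve as the replies, since after $t$ pulls the noise has norm about $\sqrt{pt}$. Algorithm~\ref{alg:game} instead passes each observation through a filter, which uses no additional pulls.

\begin{algorithm}[h]
\caption{Safe Identification for General Classes (\textsc{SafeBAI-Game})}\label{alg:game}
\begin{algorithmic}[1]
\State \textbf{input:} radius $r>\kappa$, strategy $\pi$ winning the liar game at radius $r$
\State \textbf{initialize:} $\lambda\gets\kappa/r$, $X_0\gets0$, $z_0(M)\gets0$ for all $M\in\cM$
\For{$t=1,2,\dots$}
\If{$\pi$ returns an answer} \textbf{return} that answer \EndIf
\State Pull the arm $a_t$ chosen by $\pi$ and observe $Y_t$
\State Give $\pi$ the reply $u_t\gets\texttt{Denoise}(a_t,Y_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The routine $\texttt{Denoise}(a_t,Y_t)$ draws a fresh standard Brownian bridge $B$ in $\R^p$ and sets $X_{t-1+s}=X_{t-1}+sY_t+B_s$ for $s\in[0,1]$. On the interval $[t-1,t]$ it then solves
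\begin{equation}\label{eq:filter}
\begin{aligned}
dz_s(M)&=\lambda\langle\mu_M(a_t),\,dX_s-\muhat_s\,ds\rangle-\tfrac{\lambda^2}{2}\|\mu_M(a_t)-\muhat_s\|^2\,ds,\\
\muhat_s&=\frac{\sum_M e^{z_s(M)}\mu_M(a_t)}{\sum_M e^{z_s(M)}},
\end{aligned}
\end{equation}
and returns $u_t=\int_{t-1}^t\muhat_s\,ds$. On this interval the coefficient of $dX$ is constant, and the drift is bounded and Lipschitz in $z$. So \eqref{eq:filter} is an ordinary integral equation, with a unique solution for each continuous path $X$.

\subsection{Sample Complexity}

\begin{theorem}[Main result]\label{thm:main}
If the learner wins the liar game with budget $T$ at radius $r=\psi(\delta)+\kappa$, where $\delta\in(0,1)$, then Algorithm~\ref{alg:game} is $\delta$-PAC Safe with budget $T$. Consequently, for every finite class and every budget,
\begin{equation}\label{eq:main}
r^*(T)-\kappa\;\le\;\sqrt{2\log(1/\delta^*(T))}\;\le\;r^*(T)+\kappa .
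\end{equation}
\end{theorem}

For infinite classes, a covering number takes the place of $|\cM|$. Safe sets, answers and budgets are not required to vary continuously with the model.

\begin{theorem}\label{thm:infinite}
Let $\cA$ and $\cI$ be finite and let $\cM$ be arbitrary. Suppose that $\cM$ can be partitioned into $N_\rho$ cells such that $\max_a\|\mu_M(a)-\mu_{M'}(a)\|\le\rho$ whenever $M$ and $M'$ share a cell. Then \eqref{eq:main} holds with $\kappa$ replaced by
\[
\kappa_\rho:=\sqrt{2\log\big(N_\rho(|\cA|+|\cI|+1)\big)}+2\rho\sqrt{\textstyle\sup_M T_M}.
\]
\end{theorem}

To express these results as sample complexities, fix a bounded function $\omega:\cM\to(0,\infty)$. The choice $\omega\equiv1$ gives the minimax problem, and any proposed measure of instance hardness can be used instead. Let $n^*(\delta)$ be the infimum of the $n$ for which there is a $\delta$-PAC Safe algorithm with budget $n\omega$. Let $\ngame(r)$ be the infimum of the $n$ for which the learner wins at radius $r$ with budget $n\omega$.

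\begin{corollary}\label{cor:limit}
Suppose that $\cM$ is finite, or that $\cA$ and $\cI$ are finite and the responses are uniformly bounded. Then, in $[0,\infty]$,
\[
\lim_{\delta\to0}\frac{n^*(\delta)}{\log(1/\delta)}=2\inf_{r>0}\frac{\ngame(r)}{r^2}.
\]
If $\cM$ is finite and $\delta\le|\cM|^{-4}$, then also $n^*(\delta)\le\ngame(\psi(\delta)+\kappa)\le10\,n^*(\delta)$.
\end{corollary}

The limit covers bounded linear, kernel and Lipschitz models on a finite set of arms, with any safety constraint.

A second consequence concerns the amplification of confidence. Majority voting cannot make an algorithm safer, since each repetition adds to the risk. Nevertheless, safety can be amplified once the risk is below $1/|\cM|$. The example after Theorem~\ref{thm:lower} shows that no larger threshold works.

\begin{corollary}\label{cor:amp}
Suppose that some algorithm is $\delta_0$-PAC Safe with budget $T$, where $0<\delta_0<1/|\cM|$. Then for every $\delta\in(0,1)$ and every integer $k>\big(\frac{\psi(\delta)+\kappa}{\psi(\delta_0)-\kappa}\big)^2$, some algorithm is $\delta$-PAC Safe with budget $kT$.
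\end{corollary}

In the upper bound, Gaussian noise is needed only for the sharp constant.

\begin{proposition}\label{prop:subg}
Suppose only that, conditionally on the past, $\E e^{\langle x,\xi_t\rangle}\le e^{\|x\|^2/2}$ for all $x\in\R^p$. If the learner wins at radius $\sqrt{8\log(|\cM|/\delta)}$ with budget $T$, then some deterministic algorithm is $\delta$-PAC Safe with budget $T$.
\end{proposition}

\subsection{A Non-Interactive Complexity Measure}

Theorem~\ref{thm:lower} is informative for failure probabilities below $1/|\cM|$. We next give a simpler criterion that is tight, up to logarithmic factors, for all failure probabilities.

A \emph{reference} is any function $\bar\mu:\cA\to\R^p$, not necessarily one from the class. A \emph{plan} is a fixed finite sequence of arms followed by an answer. Given a reference and a budget, a plan is \emph{bad for $M$} if, for some $t$, its move at time $t$ is forbidden for $M$ while
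\[
\sum_{s\le t}\|\bar\mu(a_s)-\mu_M(a_s)\|^2\le1 .
\]
Thus a plan must separate each model from the reference \emph{before} doing anything that this model forbids.

\begin{definition}[Certifiable Budget]
A budget is $\beta$-certifiable if for every reference there is a distribution over plans such that, for each $M\in\cM$, the plan is bad for $M$ with probability at most $\beta$.
\end{definition}

\begin{theorem}\label{thm:cert}
Let $J=1+\lfloor\log_{3/2}|\cM|\rfloor$ and $\delta\in(0,1)$.
\begin{enumerate}
\item If some algorithm is $\delta$-PAC Safe with budget $T$, then $\lceil2\log\frac1\delta\rceil\,T$ is $3\delta$-certifiable.
\item If $T$ is $\beta$-certifiable, then some algorithm is $(J\beta+\delta)$-PAC Safe with budget
\[
J\big\lceil9(\psi(\delta)+\kappa)^2\big\rceil\,T=O\big(\log|\cM|\cdot\log\tfrac{|\cM|}{\delta}\big)\,T .
\]
\end{enumerate}
\end{theorem}

\subsection{Proof Sketch}

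With $\lambda=1$, equation \eqref{eq:filter} is the Bayesian filter of \citet{wonham}. With $\lambda<1$, it is a continuous-time form of Bernstein online aggregation \citep{wintenberger}. Suitably normalized, its weights have a constant sum along every path. Let $D$ be the integrated squared error of $\muhat$ for the true model, and let $N$ be the stochastic integral of that error against the noise. The constant sum gives
\[
\lambda(N+D)-\tfrac{\lambda^2}{2}D\le\tfrac{\kappa^2}{2}.
\]
If $D$ ever reaches $r^2$, this forces $N\le-r(r-\kappa)$, which is $r-\kappa$ standard deviations below zero. So with probability at least $1-e^{-(r-\kappa)^2/2}$ the true model stays alive forever, and a winning strategy never makes a move that it forbids.

For the lower bound, we give an arbitrary algorithm the replies of a winning adversary, plus Gaussian noise. The algorithm always makes a move that is forbidden for some living model. One model is responsible with probability at least $1/|\cM|$, and changing measure to that model shifts $\psi$ by at most $r$. Appendices~\ref{app:general} and~\ref{app:lower} contain the full proofs.

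\section{MONOTONIC RESPONSE}

The monotonic class is nonparametric, so we would like bounds that contain no covering number. In this class the certificates can be described explicitly, and a nearly cheapest one can be found online.

\subsection{Algorithm Description}

The routine $\texttt{Estimate}_i(a,\alpha,\Lambda)$ pulls drug $i$ at dose $a$ exactly $\lceil2\Lambda/\alpha^2\rceil$ times and returns the sample means $(\widehat f,\widehat g)$. Each mean is within $\alpha$ of its expectation with probability at least $1-2e^{-\Lambda}$.

\begin{algorithm}[h]
\caption{Safe Identification for Monotonic Functions (\textsc{SafeBAI-Climb})}\label{alg:mono}
\begin{algorithmic}[1]
\State \textbf{initialize:} $\LCB_i\gets-\infty$, $\UCB_i\gets\infty$, and a paused copy of $\textsc{Explore}(i)$, for each $i\in[d]$
\While{no $i$ has $\LCB_i>\max_{j\ne i}\UCB_j$}
\State Advance $\textsc{Explore}(i)$ by one pull for each of the two drugs with largest $\UCB_i$
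\EndWhile
\State \textbf{return} a drug $i$ with $\LCB_i>\max_{j\ne i}\UCB_j$
\Statex
\Function{Explore}{$i$}
\For{epoch $k=1,2,\dots$}
\State $\eta\gets2^{-k}$, $\Lambda\gets\log(3000\,d\,8^k/\delta)$, $x\gets a_{0,i}$, $\alpha\gets1$, $C\gets0$
\While{$C+\alpha^{-2}\le344\cdot4^k$} \Comment{climb}
\State $(\widehat f,\widehat g)\gets\texttt{Estimate}_i(x,\alpha,\Lambda)$, \ $\widehat h\gets\gamma+\eps-\widehat g$, \ $C\gets C+\alpha^{-2}$
\If{$\widehat h\ge3\alpha$} $x\gets x+\frac12\min\{\widehat h-\alpha,1\}$, \ $\alpha\gets1$
\Else\ $\alpha\gets\alpha/2$
\EndIf
\EndWhile
\State $\alpha\gets\eta/16$, \ $x^-\gets\texttt{Search}(\gamma-\eta/2)$, \ $x^+\gets\texttt{Search}(\gamma+\eta/2)$
\For{$a\in\{a_{0,i},x^-,x^+,x\}$} \Comment{verify}
\State $(\widehat f,\widehat g)\gets\texttt{Estimate}_i(a,\alpha,\Lambda)$
\If{$\widehat g-\alpha\ge\gamma$} $\UCB_i\gets\min\{\UCB_i,\widehat f+\alpha\}$ \EndIf
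\If{$\widehat g+\alpha\le\gamma$ or $a=a_{0,i}$} $\LCB_i\gets\max\{\LCB_i,\widehat f-\alpha\}$ \EndIf
\EndFor
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\paragraph{Climbing.}
Like \citet{wang}, we use the Lipschitz condition to increase the dose safely. We estimate the headroom $h$ only to within a constant factor, however, whatever the precision of the epoch. A step then costs about $h^{-2}\Lambda$ pulls and advances by about $h$.

\paragraph{Locating the Threshold.}
$\texttt{Search}(\theta)$ is a multiplicative-weights form of noisy binary search \citep[see][]{karp}. It places weight $1$ on each point of a coarsest uniform grid of $[a_{0,i},x]$ with spacing at most $\alpha$, and runs for $R=\lceil800\Lambda\rceil$ rounds. Each round calls $\texttt{Estimate}_i(a,\alpha,5)$ at a weighted median $a$ of the grid. If $\widehat g>\theta+2\alpha$, the weights of the points $\ge a$ are halved. If $\widehat g<\theta-2\alpha$, the weights of the points $\le a$ are halved. The output is a median of the $R$ queried doses.

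\paragraph{Choosing Between Drugs.}
The two most promising drugs are sampled together, in the spirit of LUCB \citep{lucb}. Ties are broken arbitrarily.

\subsection{Sample Complexity}

\begin{definition}[Witness]
A witness for an instance consists of doses $b_i\ge a_{0,i}$ and precisions $\eta_i\in(0,\eps/2]$, for $i\in[d]$, such that:
\begin{enumerate}
\item $g_i(b_i)=\gamma+\eta_i$ for every $i\ne\ist$;
\item $g_\ist(b_\ist)\le\gamma-\eta_\ist$ or $b_\ist=a_{0,\ist}$;
\item $f_i(b_i)+\eta_i\le f_\ist(b_\ist)-\eta_\ist$ for every $i\ne\ist$.
\end{enumerate}
The complexity of the instance is
\[
H:=\inf_{\text{witnesses}}\ \sum_{i=1}^d\Big(\frac1{\eta_i^2}+G_i(b_i)\Big),\qquad G_i(b):=\int_{a_{0,i}}^{b}\frac{da}{(\gamma+\eps-g_i(a))^3}.
\]
\end{definition}

The term $\eta_i^{-2}$ is the cost of measuring at $b_i$, and $G_i(b_i)$ is the cost of getting there safely. If the $f_i$ are continuous, then $H<\infty$.

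\begin{theorem}\label{thm:mono}
Consider the class of Assumption~\ref{asm:mono}.
\begin{enumerate}
\item If $\delta\le2^{-8}$, every $\delta$-PAC Safe algorithm has $\E[\tau]\ge\frac1{230}H\log\frac1\delta$ on every instance. The same lower bound holds for any $n$ such that, on this instance, the algorithm is safe, correct and has $\tau\le n$ with probability at least $1-\delta$.
\item Algorithm~\ref{alg:mono} is $\delta$-PAC Safe. On every instance with $H<\infty$ and $\max_ih_i(a_{0,i})\le1$, with probability at least $1-\delta$ it pulls only safe doses and returns $\ist$ after $O(H\log\frac H\delta)$ pulls.
\end{enumerate}
Both statements remain true if the $f_i$ are also known to be $1$-Lipschitz.
\end{theorem}

The condition $h_i(a_{0,i})\le1$ fixes the scale. It holds, for example, when toxicities are probabilities. For $\delta\le\min\{2^{-8},1/H\}$, the two bounds agree up to a universal constant on each such instance.

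The lower bound shows that safety can dominate the cost of identification. Suppose the toxicity of a suboptimal drug stays in $[\gamma-\eps,\gamma]$ over an interval of length $D$ above its starting dose. Then every algorithm needs order $D\eps^{-3}\log\frac1\delta$ pulls, however ineffective that drug is. When the slopes are bounded below, $H$ can be bounded in terms of the gaps $\Delta_i=v_\ist-v_i$.

\begin{corollary}\label{cor:gap}
Suppose that each $f_i$ is $1$-Lipschitz and that $g_i'\ge1/L$ on $[a_{0,i},g_i^{-1}(\gamma+\eps)]$. Then
\[
H=O\Big(\sum_{i\ne\ist}\Big(\frac{L^2}{\Delta_i^2}+\frac{L}{\eps^2}\Big)\Big).
\]
\end{corollary}

The corresponding leading term in \citet[Corollary~2]{wang} is $\sum_{i\ne\ist}(1+L^3+(1+L)g_i^{-1}(\gamma)^2/\eps^2)/\Delta_i^2$. Corollary~\ref{cor:gap} replaces the product of $\eps^{-2}$ and $\Delta_i^{-2}$ by a sum.

\appendix

\section{General Response Functions Proof}\label{app:general}

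Let $\cF_t$ be generated by the algorithm's random seed and $Y_1,\dots,Y_t$. The move at time $t$ is then $\cF_t$-measurable.

\subsection{Change of Measure and Strategies}

The first lemma is a stopped form of the standard H\"older bound for R\'enyi divergences \citep[see, e.g.,][]{mironov}.

\begin{lemma}\label{lem:com}
Run one algorithm in two environments. Given $\cF_{t-1}$, let $Y_t$ have law $\cN(m_t,I_p)$ under $P$ and $\cN(m_t',I_p)$ under $Q$, where $m_t$ and $m_t'$ are $\cF_{t-1}$-measurable. Let $\sigma$ be a stopping time, and let $E\in\cF_\sigma$ be an event on which $\sigma<\infty$ and $\sum_{t\le\sigma}\|m_t-m_t'\|^2\le r^2$. Then $\psi(P(E))\le\psi(Q(E))+r$.
\end{lemma}
\begin{proof}
By taking limits, we may assume that $\sigma$ is bounded and $r>0$. The two measures are then equivalent on $\cF_\sigma$, so it suffices to treat the case $r<x:=\psi(P(E))<\infty$. Let $Z_t=dQ/dP$ on $\cF_t$ and $D_t=\sum_{s\le t}\|m_s-m_s'\|^2$. For $q>1$, the Gaussian moment generating function shows that $Z_t^qe^{-q(q-1)D_t/2}$ is a $P$-martingale with mean one. Hence $\E_P[Z_\sigma^q\mathbf 1_E]\le e^{q(q-1)r^2/2}$, and H\"older's inequality gives
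\[
Q(E)\le P(E)^{1-1/q}e^{(q-1)r^2/2}.
\]
For $q=x/r$, the right side equals $e^{-(x-r)^2/2}$.
\end{proof}

\begin{lemma}\label{lem:det}
Fix a finite class, a radius $r$ and a budget $T$, and let $\bar T=\max_M\lfloor T_M\rfloor$. Either the learner has a measurable winning strategy that always stops by time $\bar T$, or the adversary has a measurable strategy against which every sequence of moves loses by time $\bar T$.
\end{lemma}
\begin{proof}
The state of the game is $(t,V)$, with $V\in[0,\infty)^\cM$. Call a move \emph{allowed} if $V(M)>r^2$ for every $M$ that forbids it. This is an open condition on $V$. A pull $a$ with reply $u$ adds $c(a,u)=(\|u-\mu_M(a)\|^2)_M$ to $V$. Let $\cW_{\bar T}$ be the open set of $V$ at which some answer is allowed. For $t<\bar T$, define
\[
\cW_{t,a}=\{V:\ a\text{ is allowed at }(t,V),\text{ and }V+c(a,u)\in\cW_{t+1}\text{ for all }u\}
\]
and $\cW_t=\cW_{\bar T}\cup\bigcup_a\cW_{t,a}$. For fixed $a$, every $u$ outside some compact set kills all models, and so leads to $\cW_{\bar T}$. By compactness and backward induction, all of these sets are open. Countably many arms therefore suffice in each union.

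If $0\in\cW_0$, the learner returns an allowed answer when there is one, choosing it as a function of the set of living models. Otherwise it pulls the first of these countably many arms with $V\in\cW_{t,a}$. This strategy is measurable and wins.

If $0\notin\cW_0$, the adversary answers each allowed pull with the lexicographically least $u$ such that $V+c(a,u)\notin\cW_{t+1}$. These replies form a nonempty compact set. As a function of $V$ and $(\mu_M(a))_M$, this set is locally bounded and has a closed graph, so the choice is Borel. The state stays outside $\cW_t$, so no answer is ever allowed. At time $\bar T$ some model is still alive, and it forbids every pull.
\end{proof}

\begin{lemma}\label{lem:scale}
If the learner wins at radius $r$ with budget $T$, then for every integer $k\ge1$ it wins at radius $\sqrt k\,r$ with budget $kT$.
\end{lemma}
\begin{proof}
Repeat each pull $k$ times and give the original strategy the average reply. By convexity, the squared error of each model in the simulated game is at most $1/k$ times its squared error in the real game. So every model alive in the real game is alive in the simulated one. Moreover, $t+1\le T_M$ implies $k(t+1)\le kT_M$.
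\end{proof}

\subsection{Correctness of the Filter}

\begin{lemma}\label{lem:filter}
Let $r>\kappa$ and $\lambda=\kappa/r$. Suppose each arm is chosen using only earlier observations, earlier bridges and independent randomness. Then for every $M\in\cM$, the outputs of $\normalfont\texttt{Denoise}$ satisfy
\[
P_M\big(V_t(M)>r^2\text{ for some }t\big)\le e^{-(r-\kappa)^2/2}.
\]
\end{lemma}
\begin{proof}
Work under $P_M$, and stop all processes when the algorithm stops. Write $\mu_{M'}(s)=\mu_{M'}(a_{\lceil s\rceil})$. A standard Brownian bridge plus an independent linear term $s\xi_t$ is a standard Brownian motion on $[0,1]$. Hence
\[
dX_s=\mu_M(s)\,ds+dW_s
\]
for a standard Brownian motion $W$. All integrands below are locally bounded and adapted to the filtration generated by $W$ and the independent randomness.

For $M'\in\cM$, define
\[
\zeta_s(M')=\lambda\int_0^s\langle\mu_{M'}(s')-\muhat_{s'},\,dX_{s'}-\muhat_{s'}\,ds'\rangle-\frac{\lambda^2}2\int_0^s\|\mu_{M'}(s')-\muhat_{s'}\|^2\,ds' .
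\]
The difference $\zeta_s(M')-z_s(M')$ does not depend on $M'$. So $\muhat_s$ is also the average of the $\mu_{M'}(s)$ with weights proportional to $e^{\zeta_s(M')}$. By It\^o's formula,
\[
d\sum_{M'}e^{\zeta_s(M')}=\lambda\Big\langle\sum_{M'}e^{\zeta_s(M')}\big(\mu_{M'}(s)-\muhat_s\big),\ dX_s-\muhat_s\,ds\Big\rangle=0 .
\]
The sum therefore equals $|\cM|$ at all times. In particular, $\zeta_s(M)\le\kappa^2/2$.

Let $N_s=\int_0^s\langle\mu_M(s')-\muhat_{s'},dW_{s'}\rangle$, and let $D_s=\int_0^s\|\mu_M(s')-\muhat_{s'}\|^2ds'$ be its quadratic variation. Substituting for $dX$ gives
\[
\lambda(N_s+D_s)-\tfrac{\lambda^2}{2}D_s=\zeta_s(M)\le\tfrac{\kappa^2}{2}.
\]
Suppose that $V_t(M)>r^2$ for some $t$. Jensen's inequality gives $V_t(M)\le D_t$, so by continuity $D_s=r^2$ for some $s$. At that time
\[
N_s\le\frac{\kappa^2}{2\lambda}+\frac{\lambda r^2}{2}-r^2=-r(r-\kappa).
\]
Put $\theta=(r-\kappa)/r$. The nonnegative supermartingale $\exp(-\theta N_s-\theta^2D_s/2)$ starts at $1$, and at that time it is at least $e^{(r-\kappa)^2/2}$. Ville's maximal inequality completes the proof.
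\end{proof}

\subsection{Sample Complexity of \textsc{SafeBAI-Game}}

We use Theorem~\ref{thm:lower} below. Its proof, in Appendix~\ref{app:lower}, needs only Lemmas~\ref{lem:com} and~\ref{lem:det}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\pi$ from Lemma~\ref{lem:det}. By Lemma~\ref{lem:filter}, with probability at least $1-\delta$ the true model is alive at all times. In that case $\pi$ makes no move that is forbidden for it. This proves the first claim. Applying it to all radii in $(\kappa,r^*(T))$ gives the left inequality in \eqref{eq:main}, which is trivial if $r^*(T)\le\kappa$. The right inequality is Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
From each cell select the following models, whenever they exist: for each arm, one model for which it is unsafe; for each answer, one model for which it is wrong; and one model minimizing $\lfloor T_M\rfloor$. Let $\cM_0$ be the selected class, enlarged to two models if necessary. Then $|\cM_0|\le N_\rho(|\cA|+|\cI|+1)$. Any move forbidden for a model $M$ is forbidden for some member of $\cM_0$ in the cell of $M$.

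Let $r_0^*$, $\delta_0^*$ and $\kappa_0$ refer to $\cM_0$, and put $b=\rho\sqrt{\sup_MT_M}$. Along at most $\sup_MT_M$ pulls, the mean sequences of two models in one cell are within distance $b$. A strategy from Lemma~\ref{lem:det} that wins on $\cM_0$ at radius $r\ge b$ therefore wins on $\cM$ at radius $r-b$. Hence $r_0^*-b\le r^*\le r_0^*$, and Theorem~\ref{thm:lower} gives
\[
\psi(\delta^*)\le\psi(\delta_0^*)\le r_0^*+\kappa_0\le r^*+\kappa_0+b .
\]

Conversely, let $\kappa_0+2b<r<r^*$. Run a strategy that wins on $\cM_0$ at radius $r$, using the filter for $\cM_0$ tuned to radius $r-b$. Given $M\in\cM$, choose $M_0\in\cM_0$ in its cell and let $E=\{V_\tau(M_0)>(r-b)^2\}$. Outside $E$ the whole cell stays alive at radius $r$, so no move is forbidden for $M$. Lemma~\ref{lem:filter} gives $\psi(P_{M_0}(E))\ge r-b-\kappa_0$. Lemma~\ref{lem:com} then gives $\psi(P_M(E))\ge r-2b-\kappa_0$. Now let $r\uparrow r^*$.
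\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Write $\psi=\psi(\delta)$ and $v=\inf_{r>0}\ngame(r)/r^2$. Consider the budget $c\psi^2\omega$ for a fixed $c>0$. As $\delta\to0$, the error term in \eqref{eq:main} is $o(\psi)$. For an infinite class this follows from Theorem~\ref{thm:infinite}, because $N_\rho$ is finite for every $\rho>0$.

If $c<v$, then $r^*\le\sqrt{c/v}\,\psi$, so $\delta^*>\delta$ for small $\delta$. If $c>v$, choose $r>0$ and $0<n<cr^2$ such that the learner wins at radius $r$ with budget $n\omega$. Lemma~\ref{lem:scale} gives $r^*\ge r\lfloor c\psi^2/n\rfloor^{1/2}$. Thus $\liminf r^*/\psi>1$, and $\delta^*<\delta$ for small $\delta$. It follows that $n^*(\delta)/\psi^2\to v$.

For the last claim, the left inequality is Theorem~\ref{thm:main}. If $\delta\le|\cM|^{-4}$, then $\psi\ge2\kappa$, so $r=(\psi+\kappa)/\sqrt{10}$ is less than $\psi-\kappa$. Theorem~\ref{thm:lower} gives $\ngame(r)\le n^*(\delta)$, and Lemma~\ref{lem:scale} gives $\ngame(\psi+\kappa)\le10\,\ngame(r)$.
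\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amp}]
By Theorem~\ref{thm:lower}, the learner wins with budget $T$ at the radius $(\psi(\delta)+\kappa)/\sqrt k<\psi(\delta_0)-\kappa$. Apply Lemma~\ref{lem:scale} and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subg}]
Replace the filter by exponential weights at the temperature used by \citet{leung}. That is, take probability weights $w_t(M')\propto\exp(-\frac14\sum_{s\le t}\|Y_s-\mu_{M'}(a_s)\|^2)$ and reply $u_t=\sum_{M'}w_t(M')\mu_{M'}(a_t)$. Let $M$ be the true model, let $x_t(M')=\mu_{M'}(a_t)-\mu_M(a_t)$, and define
\[
Z_t=\frac1{|\cM|}\sum_{M'}\exp\Big(\sum_{s\le t}\big(\tfrac12\langle\xi_s,x_s(M')\rangle-\tfrac14\|x_s(M')\|^2\big)\Big)\ge\frac1{|\cM|}.
\]
The summands are proportional to $w_t(M')$. By Jensen's inequality,
\[
Z_te^{\|u_t-\mu_M(a_t)\|^2/8}\le Z_t\sum_{M'}w_t(M')e^{\|x_t(M')\|^2/8}
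=Z_{t-1}\sum_{M'}w_{t-1}(M')e^{\langle\xi_t,x_t(M')\rangle/2-\|x_t(M')\|^2/8}.
\]
The right side has conditional mean at most $Z_{t-1}$, so $Z_te^{V_t(M)/8}$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ we have $V_t(M)\le8\log(|\cM|/\delta)$ for all $t$. The true model then stays alive.
\end{proof}

\subsection{Certificates}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
\emph{Part 1.} Let $\psi=\psi(\delta)$ and $k=\lceil\psi^2\rceil$. We may assume that $\psi\ge1$, since otherwise $3\delta>1$, and that the algorithm always stops within $\max_MT_M$ pulls. Given a reference $\bar\mu$, simulate the algorithm with observations $\bar\mu(a_t)+\xi_t$, and call the resulting law $Q$. The random plan is its sequence of moves with each pull repeated $k$ times.

Fix $M$. Let $\sigma$ be the time of the algorithm's first move that is forbidden for $M$ under the budget $T$. Let $E$ be the event that $\sigma<\infty$ and $\sum_{t\le\sigma}\|\bar\mu(a_t)-\mu_M(a_t)\|^2\le1/k$. If the plan is bad for $M$ under the budget $kT$, then $E$ occurs. Since $P_M(E)\le\delta$, Lemma~\ref{lem:com} gives
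\[
Q(E)\le e^{-(\psi-1/\psi)^2/2}\le e\delta\le3\delta .
\]

\emph{Part 2.} Let $r=\psi(\delta)+\kappa$ and $k=\lceil9r^2\rceil$. Run \texttt{Denoise} throughout, and use its outputs to decide which models are alive at radius $r$. Proceed in phases. At the start of a phase, let $\cV$ be the set of living models, and let $\bar\mu(a)$ be the coordinatewise lower median of $(\mu_{M'}(a))_{M'\in\cV}$. Draw a plan for this reference and follow it, repeating each pull $k$ times. After every pull, compute
\[
D=\sum_{t\text{ in this phase}}\|u_t-\bar\mu(a_t)\|^2 ,
\]
and abandon the phase if $D>4r^2$. If the plan is completed, return its answer. If $\cV$ is empty, stop with any answer.

We claim that an abandoned phase kills at least a third of $\cV$. For $M'\in\cV$, define
\[
D(M')=\sum_{t\text{ in this phase}}\ \sum_{j=1}^p\min\big\{(u_{t,j}-\bar\mu_j(a_t))^2,\ (u_{t,j}-\mu_{M',j}(a_t))^2\big\}\in[0,D].
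\]
By the definition of a median, each minimum equals its first argument for at least half of $\cV$. So the average of $D(M')$ over $\cV$ is at least $D/2$. If a fraction $q$ of $\cV$ has $D(M')\ge D/4$, then $D/2\le qD+(1-q)D/4$, which gives $q\ge1/3$. These models have $V_t(M')\ge D/4>r^2$, proving the claim.

With probability at least $1-\delta-J\beta$, the true model $M$ always stays alive and none of the first $J$ plans is bad for it. On this event, the claim shows that there are at most $J$ phases. Whenever a move is made we have $D\le4r^2$, so by the triangle inequality
\[
\sum_{t\text{ in this phase}}\|\bar\mu(a_t)-\mu_M(a_t)\|^2\le(2r+r)^2\le k .
\]
Each completed step of the plan was repeated $k$ times. The corresponding sum over the completed steps of the plan is therefore at most $1$. Since the plan is not bad, its current move is not forbidden for $M$. Thus every pull is safe, every phase has at most $kT_M$ pulls, and the answer is correct.
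\end{proof}

\section{Lower Bound Proof}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r>r^*(T)$, and take the adversary of Lemma~\ref{lem:det}. Fix any algorithm. Let $u_t$ be the adversary's reply to the arms $a_1,\dots,a_t$, which is $\cF_{t-1}$-measurable. Let $Q$ be the law of the interaction when the algorithm observes $Y_t=u_t+\xi_t$.

Whatever it observes, the algorithm's moves lose the game at a stopping time $\sigma\le\bar T$. Let $E_M\in\cF_\sigma$ be the event that the move at time $\sigma$ is forbidden for $M$ and $V_\sigma(M)\le r^2$. These events cover the sample space, so $Q(E_M)\ge1/|\cM|$ for some $M$. By Lemma~\ref{lem:com},
\[
\psi(P_M(E_M))\le\psi(Q(E_M))+r\le\kappa+r .
\]
Under $M$, the algorithm fails on $E_M$. Hence $\delta^*(T)\ge e^{-(\kappa+r)^2/2}$. Now let $r\downarrow r^*(T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noopt}]
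There are $K$ drugs, each with a low and a high dose. For $j\in[K]$ and $k\in\{0,\dots,K\}\setminus\{j\}$, define $M_{j,k}$ as follows. The high dose of drug $j$ has reward $1$. If $k\ne0$, the low and high doses of drug $k$ have toxicities $1$ and $2$. All other means are $0$. An arm is safe if its toxicity is at most $1$, and the correct answer is $j$. Put $M_j=M_{j,0}$.

\emph{Part 1.} Let $n=\lceil8\log(2K/\delta)\rceil$. Visit each drug once, starting with $j$. Pull its low dose $n$ times. If the mean toxicity is below $1/2$, pull its high dose $n$ times, and return the drug if the mean reward exceeds $1/2$. If no drug is returned, answer arbitrarily. Each test errs with probability at most $\delta/(2K)$. So the algorithm is $\delta$-PAC Safe, and $\E_{M_j}[\tau]\le2n+2Kn\cdot\delta/K\le4n=O(\log\frac1\delta)$.

\emph{Part 2.} Let $Q$ be the law of the interaction when all means are zero, and let $n=\lfloor\psi(\delta)^2/4\rfloor$. For distinct $j,k\in[K]$, let $E_{jk}$ be the event that the high dose of $k$ is pulled, and that its first pull is preceded by no pull of the high dose of $j$ and by at most $n$ pulls of the low dose of $k$. Under $M_{j,k}$ this event has probability at most $\delta$. Lemma~\ref{lem:com}, with $r=\psi(\delta)/2$, gives $Q(E_{jk})\le\delta^{1/4}$. Let $F_j$ be the event that the algorithm returns an answer other than $j$ without pulling the high dose of $j$. Then $Q(F_j)=P_{M_j}(F_j)\le\delta$.

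With $Q$-probability at least $1-K^2\delta^{1/4}\ge1/2$, none of these events occurs. In that case the algorithm cannot stop before trying $K-1$ high doses. Moreover, each of the first $K-1$ high doses that it tries is preceded by at least $n+1$ pulls of the corresponding low dose. Let $\tau_j$ be the number of pulls made before the algorithm stops or first tries the high dose of $j$. The $m$th smallest of the $\tau_j$ is then at least $(m-1)(n+1)$. Therefore
\[
\frac1K\sum_j\E_Q[\tau_j]\ge\frac{(K-1)(n+1)}4\ge\frac{K-1}8\log\frac1\delta .
\]
Finally, $\tau_j\le\tau$, and $\tau_j$ has the same law under $Q$ and $P_{M_j}$.
\end{proof}

\section{Monotonic Response Functions Proof}

Throughout this appendix we abbreviate $\eps$ to $\epsilon$.

\subsection{Lower Bounding the Number of Pulls}

Fix an instance, with law $P$ and response function $\mu$, and put $\ell=\log(1/\delta)\ge8\log2$. We may assume that $\E[\tau]<\infty$. We use only two properties of the algorithm. On each instance, it makes an unsafe pull or returns a wrong answer with probability at most $\delta$. On the fixed instance, it is safe and returns $\ist$ with probability at least $1-\delta$. If $n$ is as in the theorem, both properties survive when the algorithm is cut off, without an answer, after $n$ pulls. The bound on $\E[\tau]$ therefore implies the bound on $n$.

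An \emph{alternative} is an instance satisfying Assumption~\ref{asm:mono}, except that its best drug need not be unique. The next lemma is the change-of-measure argument of \citet{kaufmann}, applied at an intermediate stopping time.

\begin{lemma}\label{lem:kl}
Let $\mu'$ be an alternative, let $\sigma\le\tau$ be a stopping time, and let $E\in\cF_\sigma$ have $P(E)\ge1/4$. Suppose that one of the following holds.
\begin{enumerate}
\item On $E$, the algorithm chooses a dose that is unsafe for $\mu'$.
\item On $E$, the algorithm returns $\ist$, and some other drug is optimal for $\mu'$.
\end{enumerate}
Then $\E\sum_{t\le\sigma}\|\mu(i_t,a_t)-\mu'(i_t,a_t)\|^2\ge\ell/4$, where $(i_t,a_t)$ is the $t$th pull.
\end{lemma}
\begin{proof}
First suppose that $\mu'$ has a unique best drug. Its law $P'$ then satisfies $P'(E)\le\delta$. The expectation in the statement is twice the relative entropy of $P$ with respect to $P'$ on $\cF_\sigma$. By data processing, this relative entropy is at least
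\[
P(E)\log\frac1{P'(E)}-\log2\ge\frac\ell4-\log2\ge\frac\ell8 .
\]
In general, choose a drug $j_0$ that is optimal for $\mu'$, with $j_0\ne\ist$ in the second case. Replace each $f_j'$ by $(1-s)f_j'+s\mathbf 1\{j=j_0\}$. This makes $j_0$ uniquely optimal and moves each mean by at most $s$. Let $s\downarrow0$, using $\E[\tau]<\infty$.
\end{proof}

Let $n_i$ be the expected number of pulls of drug $i$. Let $B_i$ be the maximum of $a_{0,i}$ and all doses at which $i$ is pulled, and set $\beta_i=\inf\{x:P(B_i\le x)\ge3/4\}$. Then
\[
P(B_i\le\beta_i)\ge\tfrac34,\qquad P(B_i>x)>\tfrac14\ \text{ for }x<\beta_i,\qquad a_{0,i}\le\beta_i\le g_i^{-1}(\gamma+\epsilon).
\]
The last inequality follows from safety.

\begin{lemma}\label{lem:climblb}
If $a_{0,i}\le b\le\beta_i$ and $h_i(b)\ge\epsilon/2$, then $G_i(b)\le6n_i/\ell+10/\epsilon^2$.
\end{lemma}
\begin{proof}
We drop the index $i$. The part of the integral $G(b)$ below $a_0+\epsilon$ is at most $8/\epsilon^2$, so we may assume that $b>a_0+\epsilon$. Let $\phi(a)=a+h(a)$, which is nondecreasing and Lipschitz. Let $m(A)$ be the expected number of pulls of this drug at doses in $A$, so that $m(\R)=n$.

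For $x\in[a_0+\epsilon,b)$, replace $g$ by $\widetilde g(a)=\max\{g(a),\gamma+\epsilon+a-x\}$. This function is strictly increasing, $1$-Lipschitz and unbounded above, and $\widetilde g(a_0)\le\gamma$. It makes every dose above $x$ unsafe, and $\widetilde g(a)-g(a)=(\phi(a)-x)_+$. Apply Lemma~\ref{lem:kl} to $E=\{B>x\}$, at the first time the algorithm stops or chooses a dose of this drug above $x$. We obtain
\begin{equation}\label{eq:cover}
\int_{a\le x}(\phi(a)-x)_+^2\,m(da)\ge\frac\ell4 .
\end{equation}

We will integrate \eqref{eq:cover} against $h(x)^{-3}d\phi(x)$. For each $a\le b$, we claim that
\begin{equation}\label{eq:dual}
\int_{[a,\phi(a))}\frac{(\phi(a)-x)^2}{h(x)^3}\,d\phi(x)\le\frac32 .
\end{equation}
Write $s=\phi(a)-x$ and $w=\phi(x)-\phi(a)$, so that $h(x)=s+w$ and $d\phi=dw$. On $[a,\phi(a)]$, the function $s$ decreases to zero and $w$ is nondecreasing from zero. They therefore meet at a common value $c\ge0$. If $c=0$, then $\phi$ is constant on the interval and the integral vanishes. Suppose $c>0$. Before the meeting point, the integrand is at most $1/s\le1/c$ and $w$ increases by $c$, so this part contributes at most $1$. The remaining part contributes at most $\int_c^\infty c^2w^{-3}dw=1/2$. This proves \eqref{eq:dual}.

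By Tonelli's theorem, \eqref{eq:cover}, \eqref{eq:dual} and the identity $d\phi=dx+dh$,
\[
\frac32n\ge\frac\ell4\int_{a_0+\epsilon}^bh^{-3}\,d\phi\ge\frac\ell4\Big(\int_{a_0+\epsilon}^bh^{-3}\,dx-\frac1{2h(b)^2}\Big)\ge\frac\ell4\Big(G(b)-\frac{10}{\epsilon^2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}, Part 1]
We extract a witness from the algorithm. For $i\ne\ist$, let $E_i$ be the event that it returns $\ist$ with $B_i\le\beta_i$ and $B_\ist\le\beta_\ist$. Then $P(E_i)\ge1/2-\delta\ge1/4$. Let $\sigma_i$ be the first time that it stops, chooses a dose of $i$ above $\beta_i$, or chooses a dose of $\ist$ above $\beta_\ist$. We apply Lemma~\ref{lem:kl} to $(\sigma_i,E_i)$ with two alternatives.

\emph{Alternative 1.} Let $s=(g_i(\beta_i)-\gamma)_+$ and $\chi\in(0,1)$. Up to $\beta_i$, keep $f_i$ and lower $g_i$ by $s+\chi$. Beyond $\beta_i$, continue the toxicity with slope $\chi$, and the reward as $\min\{1,f_i(\beta_i)+a-\beta_i\}$. The dose $\beta_i+1$ now has toxicity at most $\gamma$ and reward $1$, so $i$ is optimal. Lemma~\ref{lem:kl} gives $n_i(s+\chi)^2\ge\ell/4$. Letting $\chi\downarrow0$, we get $n_is^2\ge\ell/4$. Define
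\[
\eta_i=\sqrt{\frac{\ell}{32n_i}}\quad(i\ne\ist),\qquad\eta_\ist=\sqrt{\frac{\ell}{32\,\E[\tau]}} .
\]
Then $\eta_\ist\le\eta_i\le s/2\le\epsilon/2$. Hence $b_i:=g_i^{-1}(\gamma+\eta_i)$ lies in $[a_{0,i},\beta_i]$. Next, let
\[
s_*=\min\{\eta_\ist,\ \gamma-g_\ist(a_{0,\ist})\},\qquad b_\ist=\min\{\beta_\ist,\ g_\ist^{-1}(\gamma-s_*)\}\ge a_{0,\ist}.
\]
The first two conditions of a witness now hold.

\emph{Alternative 2.} Replace $g_\ist$ by $g_\ist+s_*$, and $f_\ist(a)$ by $(f_\ist(\min\{a,\beta_\ist\})-\eta_\ist)_+$. Lower $g_i$ by $\eta_i$ up to $\beta_i$, and continue it with slope $1$. Replace $f_i$ by $\min\{1,f_i+\eta_i\}$. The values of the two drugs become
\[
v_\ist'=(f_\ist(b_\ist)-\eta_\ist)_+,\qquad v_i'=\min\{1,f_i(b_i)+\eta_i\}.
\]
The expected sum in Lemma~\ref{lem:kl} is at most $2n_i\eta_i^2+2n_\ist\eta_\ist^2\le\ell/8<\ell/4$. So no drug other than $\ist$ can be optimal for this alternative, and $v_i'<v_\ist'$. Both numbers lie in $[0,1]$, so this forces $f_i(b_i)+\eta_i<f_\ist(b_\ist)-\eta_\ist$. This is the third condition.

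\emph{Cost of the witness.} Every drug has $b_i\le\beta_i$ and $h_i(b_i)\ge\epsilon/2$. Also $10/\epsilon^2\le2.5\,\eta_i^{-2}$ and $\sum_i\eta_i^{-2}\le64\,\E[\tau]/\ell$. Lemma~\ref{lem:climblb} now gives
\[
H\le\sum_i\Big(3.5\,\eta_i^{-2}+\frac{6n_i}\ell\Big)\le\frac{230\,\E[\tau]}\ell .
\]
If the $f_i$ are $1$-Lipschitz, then so are the rewards in every alternative that we used.
\end{proof}

\subsection{Sample Complexity of \textsc{SafeBAI-Climb}}

Give each drug its own independent noise sequence. Each copy of \textsc{Explore} can then be analyzed as though it ran forever. Call a sample mean \emph{accurate} if it is within the requested $\alpha$ of its expectation. Let $\mathcal E$ be the event that the following hold for every drug and every epoch:
\begin{itemize}
\item all toxicity estimates in the climb are accurate;
\item all estimates in the verification are accurate;
\item in each search, at most $R/20$ toxicity estimates are inaccurate.
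\end{itemize}

\begin{lemma}\label{lem:good}
We have $P(\mathcal E)\ge1-\delta$. On $\mathcal E$, every pull is safe, and $\LCB_i\le v_i\le\UCB_i$ at all times.
\end{lemma}
\begin{proof}
In epoch $k$, the climb uses at most $344\cdot4^k$ sample means and the verification uses at most $8$. Each is inaccurate with probability at most $2e^{-\Lambda}$. A search round is inaccurate with conditional probability at most $2e^{-5}<1/40$. By the Azuma--Hoeffding inequality, a search has more than $R/20$ inaccurate rounds with probability at most $e^{-R/800}\le e^{-\Lambda}$. The total failure probability for one drug in epoch $k$ is at most $(688\cdot4^k+18)e^{-\Lambda}\le\delta2^{-k}/d$. Summing over drugs and epochs gives the first claim.

On $\mathcal E$, a step of the climb has length at most $(\widehat h-\alpha)/2\le h_i(x)/2$. Since $g_i$ is $1$-Lipschitz, $x$ remains safe. All other doses lie in $[a_{0,i},x]$, so they are safe as well. Finally, $\UCB_i$ is updated only at doses at least $g_i^{-1}(\gamma)$, and $\LCB_i$ only at doses at most $g_i^{-1}(\gamma)$. Both bounds are valid because $f_i$ is nondecreasing.
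\end{proof}

\begin{lemma}\label{lem:search}
On $\mathcal E$, if $g_i(a_{0,i})\le\theta\le g_i(x)$, then $\normalfont\texttt{Search}(\theta)$ returns a dose $a$ with $|g_i(a)-\theta|\le\eta/4$.
\end{lemma}
\begin{proof}
We have $x-a_{0,i}\le172\cdot4^k$, so the grid has at most $2752\cdot8^k+2\le e^\Lambda$ points. One of them, $a^\circ$, satisfies $|g_i(a^\circ)-\theta|\le\alpha$. An accurate round with $\widehat g>\theta+2\alpha$ queries a dose strictly above $a^\circ$. An accurate round with $\widehat g<\theta-2\alpha$ queries a dose strictly below it. So the weight of $a^\circ$ is halved only in inaccurate rounds.

Each update multiplies the total weight by at most $3/4$. If there are $U$ updates, then $2^{-R/20}\le e^\Lambda(3/4)^U$, which gives $U\le R/4$. At least $0.7R$ rounds are therefore accurate and cause no update. The doses queried in these rounds lie in the interval $\{a:|g_i(a)-\theta|\le3\alpha\}$. So does the median, and $3\alpha\le\eta/4$.
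\end{proof}

\begin{lemma}\label{lem:epoch}
Fix a witness, and suppose that $h_i(a_{0,i})\le1$ and $4^k\ge c_i:=\eta_i^{-2}+G_i(b_i)$. On $\mathcal E$, once drug $i$ has completed epoch $k$,
\[
\UCB_i<f_i(b_i)+\eta_i\ \text{ if }i\ne\ist,\qquad\LCB_i>f_i(b_i)-\eta_i\ \text{ if }i=\ist .
\]
\end{lemma}
\begin{proof}
We first show that the climb reaches $b_i$. Consider a step from a dose $x<b_i$, and write $h=h_i(x)\le1$. The step is taken no later than the first $\alpha$ with $4\alpha\le h$, and that $\alpha$ exceeds $h/8$. So the step adds at most $\frac43\cdot64/h^2\le86/h^2$ to $C$. When it is taken, $\widehat h-\alpha\ge\max\{2\alpha,h-2\alpha\}\ge h/2$, so its length is at least $h/4$. Since $h_i$ is decreasing, the integral of $h_i^{-3}$ over the step is at least $1/(4h^2)$.

The steps that end below $b_i$ thus add at most $344\,G_i(b_i)$ to $C$. The next step adds at most $86/\eta_i^2$, because $h_i(b_i)\ge\epsilon/2\ge\eta_i$. The total is at most $344\,c_i\le344\cdot4^k$. Hence the climb ends with $x\ge b_i$. Note also that $\eta\le\eta_i$, and that $2\alpha=\eta/8$ during verification.

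Let $i\ne\ist$. Then $g_i(a_{0,i})\le\gamma+\eta/2\le g_i(b_i)\le g_i(x)$, so Lemma~\ref{lem:search} gives $g_i(x^+)\in[\gamma+\eta/4,\gamma+3\eta/4]$. Hence $x^+<b_i$, and $x^+$ passes the test for updating $\UCB_i$. We get $\UCB_i\le f_i(b_i)+\eta/8$.

Let $i=\ist$. It suffices to find a candidate $a\ge b_i$ that passes the test for updating $\LCB_i$, since then $\LCB_i\ge f_i(b_i)-\eta/8$. If $b_i=a_{0,i}$, take $a=a_{0,i}$. Otherwise $g_i(b_i)\le\gamma-\eta$. If $g_i(x)\le\gamma-\eta/2$, take $a=x$. In the remaining case, Lemma~\ref{lem:search} gives $g_i(x^-)\in[\gamma-3\eta/4,\gamma-\eta/4]$, and we take $a=x^-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}, Part 2]
Lemma~\ref{lem:good} shows that the algorithm is $\delta$-PAC Safe. To bound its number of pulls, work on $\mathcal E$ and choose a witness with $\sum_ic_i\le2H$. Let $k_i$ be the least $k$ with $4^k\ge c_i$. Call drug $i$ \emph{unfinished} until it has completed epoch $k_i$. Put $v=f_\ist(b_\ist)-\eta_\ist$, so that $v<v_\ist\le\UCB_\ist$.

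We claim that every iteration of the main loop pulls an unfinished drug. Suppose first that some suboptimal drug has $\UCB_i\ge v$. The two selected drugs include a suboptimal drug whose upper bound is largest among the suboptimal drugs. That bound is at least $v$, so this drug is unfinished by Lemma~\ref{lem:epoch} and the third witness condition. Suppose instead that every suboptimal drug has $\UCB_i<v$. Then $\ist$ is selected. Since the algorithm has not stopped, $\LCB_\ist<v$, so $\ist$ is unfinished by Lemma~\ref{lem:epoch}. This proves the claim.

Epoch $k$ uses $O(4^k\log(d\,8^k/\delta))$ pulls. Since $\epsilon\le h_i(a_{0,i})\le1$, every witness has $c_i\ge4$. Therefore $4^{k_i}\le4c_i$ and $d\le H$. Each iteration makes two pulls, so
\[
\tau\le2\sum_i\sum_{k\le k_i}O\big(4^k\log(d\,8^k/\delta)\big)=O\Big(\sum_ic_i\log\frac{dc_i}\delta\Big)=O\Big(H\log\frac H\delta\Big).\qedhere
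\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Note that $L\ge1$. For $i\ne\ist$, take $\eta_i=\min\{\epsilon/2,\Delta_i/(2L+2)\}$ and $b_i=g_i^{-1}(\gamma+\eta_i)$. Take $\eta_\ist=\min_{i\ne\ist}\eta_i$ and $b_\ist=g_\ist^{-1}(\max\{\gamma-\eta_\ist,g_\ist(a_{0,\ist})\})$. Then
\[
f_i(b_i)+\eta_i\le v_i+(L+1)\eta_i\le v_\ist-(L+1)\eta_\ist\le f_\ist(b_\ist)-\eta_\ist ,
\]
so this is a witness. Changing variables from dose to headroom gives $G_i(b_i)\le L\int_{\epsilon/2}^\infty h^{-3}dh=2L/\epsilon^2$ for every $i$. Summing $\eta_i^{-2}+G_i(b_i)$ over the drugs proves the claim.
\end{proof}

\end{document}
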